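\documentclass[letterpaper,11pt,oneside,onecolumn]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Cyclic Stable Matching with Five Agents per Group:\\ An Existence Proof by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the three-dimensional stable matching problem with cyclic preferences, three groups of equal size are arranged in a cycle, and each agent strictly ranks all agents of the next group. In 2018, Pashkovich and Poirrier proved that a stable matching always exists when the groups have size five. Their proof is a SAT computation on a formula with 2.6 million clauses. We give an elementary, self-contained proof of this existence theorem that uses no computer. It is based on the cycle formed by the first choices of the agents.
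\end{abstract}

\section{Introduction}

Gale and Shapley~\cite{Gale} proved that two groups of agents who rank each other can always be matched in a stable way. With three groups, the answer depends on their size.

An instance of the \emph{three-dimensional stable matching problem with cyclic preferences} (c3DSM) consists of disjoint groups $A$, $B$, $C$ of $n$ agents each. Every agent $z$ has a strict total order $>_z$ on the next group: $A$ ranks $B$, $B$ ranks $C$, and $C$ ranks $A$. A \emph{matching} partitions the agents into triples from $A\times B\times C$. The \emph{partner} of $z$ is the member of its triple that lies in the next group, and $z$ \emph{wants} every agent that it prefers to its partner. A triple $(a,b,c)$ \emph{blocks} the matching if $a$ wants $b$, $b$ wants $c$, and $c$ wants $a$. A matching without blocking triples is \emph{stable}.

\subsection{Previous Work}

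The problem goes back to Knuth~\cite{Knuth}, and its cyclic form appears in~\cite{Ng}. Existence of a stable matching was proved for $n=3$ by Boros, Gurvich, Jaslar and Krasner~\cite{Boros}, and for $n=4$ by Eriksson, Sj\"ostrand and Strimling~\cite{Eriksson}. Hofbauer~\cite{Hofbauer} extended this to $d$ groups of at most $d+1$ agents.

Pashkovich and Poirrier~\cite{PP} settled $n=5$ by refuting a formula with 864,150 variables and 2,607,327 clauses. The cheaper of their two runs took 18 CPU days. We know of no earlier proof for $n=5$ that avoids computation. For large $n$, a stable matching may fail to exist, as Lam and Plaxton~\cite{Lam} showed. Lerner~\cite{Lerner} gave an example with $n=20$, and a recent preprint of Atashbar~\cite{Atashbar} gives a computer-verified one with $n=7$.

\subsection{Our Results}

We prove the main theorem of~\cite{PP} by hand.

\begin{theorem}\label{thm:main}
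Every instance of (c3DSM) with five agents in each group has a stable matching.
\end{theorem}

By a separate computation, Pashkovich and Poirrier also showed that such an instance has a second stable matching. We do not reprove that supplement.

The closest earlier argument is the proof for $n=4$ in~\cite{Eriksson}, from which we take three ideas. The first is to treat separately the instances with a ``112-triple'' (a tight agent, in our terms). The second is to handle these by a smaller instance in which one agent is guaranteed a good partner. The third is to use the absence of 112-triples to locate second choices. We combine them with two further steps. In a counterexample, tight agents propagate along first choices, and this rules them out. Once they are gone, a stable matching can be built around the cycle of first choices.

\section{Our Approach}\label{sect:approach}

Let $f(z)$ be the \emph{favorite} of $z$ and $s(z)$ its second choice, and write $z\to f(z)$. Every cycle of arrows has length divisible by three. We freely rotate the roles of $A$, $B$ and $C$.

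In a given matching, an agent is \emph{content} if its partner is its favorite, and \emph{safe} if it lies in no blocking triple. Content agents are safe. So are agents that want only safe agents, and agents that are wanted only by safe agents.

A \emph{frame} is a set of $n-2$ disjoint triples $(a_i,b_i,c_i)$ such that $b_i\to c_i$ and $a_i$ prefers $b_i$ to both uncovered agents of $B$.

\begin{lemma}\label{lem:frame}
Suppose that a frame lies in no stable matching. Then the uncovered agents of $B$ can be named $q,r$ so that both uncovered agents of $A$ prefer $q$ to $r$, and $f(q)$ is one of the $c_i$.
\end{lemma}
\begin{proof}
The $b_i$ are content, and no $a_i$ wants an uncovered agent. If the uncovered agents of $A$ disagree about those of $B$, give each the one it prefers. Then all of $B$ is safe. So both prefer $q$ to $r$, and $r$ is unwanted in every completion. If $f(q)$ were uncovered, we could also make $q$ content.
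\end{proof}

\paragraph{Notation.}
Given such a frame, let $u,v$ be the uncovered agents of $C$. An agent of $A$ \emph{accepts} the agents that it prefers to $r$. An agent of $B$ \emph{accepts} those that it prefers to both $u$ and $v$. To \emph{reject} is not to accept. When we list a matching, we omit the triple containing $r$, and $*$ denotes whichever of $u,v$ the preceding agent prefers. In all our lists, each listed agent of $A\cup B$ accepts its partner or has partner $*$. Hence $r$, $u$ and $v$ are safe, and only the other agents of $C$ need to be checked.

\medskip
The first part of the next lemma sharpens the three-agent lemma of~\cite{Eriksson}. The second part is the main result of that paper.

\begin{lemma}\label{lem:small}
For $n=3$, each agent is content in some stable matching. For $n=4$, a stable matching exists.
\end{lemma}
\begin{proof}
Let $n=3$ and $a\to b\to c$. If the frame $(a,b,c)$ lies in no stable matching, then $q\to c$. Let $x$ be the uncovered agent that $c$ prefers. In the matching $(x,q,c),(a,b,*)$, the agent $c$ wants at most the content agent $a$, so the matching is stable.

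Let $n=4$. A 3-cycle of arrows can be matched together and deleted. If there are $n-1$ disjoint paths $a\to b\to c$ starting in $A$, use them as triples. This is stable, since a blocking triple would contain the remaining agents of $A$ and $B$, who are matched together. Otherwise there is a 6-cycle $a_1\to b_1\to c_1\to a_2\to b_2\to c_2\to a_1$. It gives a frame, and we may assume $q\to c_1$. Form $(x,q,c_1)$, where $x$ is the uncovered agent that $c_1$ prefers. Add $(a_1,b_1,c_2),(a_2,b_2,*)$ if $b_1$ accepts $c_2$, and $(a_1,b_1,*),(a_2,b_2,c_2)$ otherwise. In both cases $c_1$ and $c_2$ are safe.
\end{proof}

\begin{corollary}\label{cor:two}
Let $n=5$. Suppose that two disjoint triples have a member $z$ that wants at most one agent, and that their other five members are safe in every completion. Then a stable matching exists.
\end{corollary}
\begin{proof}
Match the other nine agents stably among themselves. If $z$ wants one of them, give that agent its best choice among the nine, so that it wants only safe agents. A blocking triple must contain $z$, but $z$ wants only safe agents.
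\end{proof}

From now on, \emph{$I$ is an instance with $n=5$ and no stable matching}. By the two reductions used for $n=4$, it has no 3-cycle of arrows and no four disjoint paths $a\to b\to c$ starting in one group. So the arrows have exactly one cycle $K$, of length six or nine. Section~\ref{sect:tight} restricts the second choices in $I$, and Sections~\ref{sect:nine} and~\ref{sect:six} exclude the two lengths.

\section{Reduction to Instances without Tight Agents}\label{sect:tight}

Call $z$ \emph{tight} if $f^2(s(z))=z$, and let $T(z)$ be the triple formed by $s(z)$, $f(s(z))$ and $z$. In this triple $z$ wants only $f(z)$, and the other two members are content.

\begin{lemma}\label{lem:propagate}
Let $c$ be tight, let $T(c)=(a,b,c)$, and let $c\to x\to p$. Then
\begin{enumerate}[(i)]
\item $s(x)\to c$, or
\item $s(p)=c$, and $K$ contains $c$ but not $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
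Suppose that (i) fails, and let $p\to c_1$. Neither $p$ nor $s(x)$ has favorite $c$; in particular, neither is $b$. Let $I'$ be $I$ without $a,b,c$, and write $\Rightarrow$ for favorites in $I'$. If we add $(a,b,c)$ to a stable matching of $I'$, every blocking triple has the form $(x,\beta,c)$. Call a stable matching of $I'$ \emph{good} if, within $I'$, the agent $x$ wants at most two agents and they are content. These agents would be among $p,s(x)$ and would not want $c$. So $I'$ has no good matching. Steps 1 and 2 take place in $I'$.

\step{Step 1: trying to give $p$ to $x$.}
If $\Rightarrow$ had a 3-cycle, we could match it together and get a good matching from Lemma~\ref{lem:small}. So $c_1\Rightarrow e\Rightarrow d\Rightarrow c_2$ leads to three new agents. Apply Lemma~\ref{lem:frame} to the frame $(x,p,c_1),(e,d,c_2)$. This fixes $q,r,u,v$ for the whole proof. The uncovered agents of $A$ both accept $q$; name them so that $y>_{c_1}z$.

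If $q\Rightarrow c_2$, match $q$ and $c_2$ with the one of $y,z$ that $c_2$ prefers. Add $(e,d,c_1),(x,p,*)$ if $d$ accepts $c_1$, and $(e,d,*),(x,p,c_1)$ otherwise. This is good. Hence $q\Rightarrow c_1$.

The agent $c_1$ is safe in both matchings
\[
(y,q,c_1),\ (x,p,*),\ (e,d,c_2)\qquad\text{and}\qquad (y,q,c_1),\ (x,p,c_2),\ (e,d,*).
\]
So the first is blocked through $p$ and $c_2$, which shows that $p$ accepts $c_2$. The second is then blocked through $d$ and $c_2$. Thus:
\begin{gather}
\text{one of $y,z$ accepts $p$ and is preferred by $c_2$ to $e$,}\label{eq:p}\\
\text{one of $y,z$ accepts $d$ and is preferred by $c_2$ to $x$.}\label{eq:d}
\end{gather}
If $e$ rejects $q$, then $z$ satisfies~\eqref{eq:d}. Otherwise $y$ blocks the second matching and so prefers $d$ to $q$, and the frame $(x,p,c_1),(y,d,c_2)$ contradicts Lemma~\ref{lem:frame}.

By \eqref{eq:p} and \eqref{eq:d}, we can write $\{y,z\}=\{g,h\}$ with $c_2\Rightarrow g$. Put $(\gamma,\gamma')=(p,q)$ if $e$ accepts $q$, and $(\gamma,\gamma')=(q,p)$ otherwise.

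\step{Step 2: $g$ rejects $d$, $g$ accepts $\gamma$, $\gamma$ accepts $c_2$, and $e$ accepts $\gamma'$.}
Let $w=g$ if $g$ accepts $d$, and $w=h$ otherwise. By~\eqref{eq:d}, $w$ accepts $d$.

If $e$ accepts $q$, take $(e,q,c_1),(w,d,c_2),(x,p,*)$. It is blocked by some $(\alpha,p,c_2)$, so $w=h$ and $\alpha\in\{e,g\}$. If $g$ rejected $p$, then $\alpha=e$, whereas~\eqref{eq:p} would give $h>_{c_2}e$. So $g$ accepts $p$.

If $e$ accepts $p$ but not $q$, take $(e,p,c_1),(w,d,c_2)$, give $x$ the better of $q,r$, and give $q$ the partner $*$. This is good unless it is blocked through $q$ and $c_2$. So $q$ accepts $c_2$ and $w=h$.

Finally, suppose that $e$ rejects both $p$ and $q$. Then $z$ accepts $d$, and $(y,q,c_1),(z,d,c_2),(x,p,*)$ can be blocked only by $(y,p,c_2)$. So $y$ prefers $p$ to $q$. Take $(y,p,c_1)$, and add $(z,d,c_2),(x,q,*)$ if $x$ accepts $q$, and $(e,d,c_2),(z,q,*)$ otherwise. Only $z$ can want $q$, and neither $c_1$ nor $c_2$ wants $z$ when it does. This matching is good, a contradiction.

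\step{Step 3: moving $x$ to $c$.}
By Step 2, the agent in~\eqref{eq:d} is $h$. In particular, $y=g$ if $\gamma=q$. We return to $I$, and note that
\begin{equation}\label{eq:x}
\text{if $x$ prefers $\beta\in\{p,q\}$ to both $d$ and $r$, then $\beta\in\{p,s(x)\}$ and $\beta\to c_1$.}
\end{equation}
Take $(a,b,c),(e,\gamma',c_1),(g,\gamma,c_2)$, give $x$ the better of $d,r$, and give $d$ the partner $*$. This is stable within $I'$, so it is blocked by some $(x,\beta,c)$ with $\beta\in\{p,q\}$. By~\eqref{eq:x}, we have $\beta=\gamma$, and the list of $\gamma$ begins with $c_1,c$. Thus, in the triple $(x,\gamma,c)$, the agent $c$ is content, $\gamma$ wants only $c_1$, and $x$ wants at most $p$. Consider
\[
(x,\gamma,c),\ (e,\gamma',c_1),\ (h,d,c_2),\ (a,b,*).
\]
Here $c_1$ wants at most $a$ and is safe, so $(g,b,c_2)$ or $(e,b,c_2)$ blocks. Hence $b$ accepts $c_2$, and either $g$ accepts $b$ or $e>_{c_2}h$. Moreover $c_2\to g$, since if $c_2\to a$ then $(x,\gamma,c),(e,\gamma',c_1),(a,b,c_2),(h,d,*)$ is stable.

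\step{Step 4: if $g$ rejects $b$, then (ii) holds.}
Now $e>_{c_2}h$, so $g$ accepts $p$ by~\eqref{eq:p}. Therefore both $g$ and $y$ accept $\gamma'$. Consider
\[
(x,\gamma,c),\ (y,\gamma',c_1),\ (e,d,c_2),\ (a,b,*).
\]
The agent $c_2$ could block only with $b$ and one of $g,h$. It is safe, because $g$ rejects $b$ and $e>_{c_2}h$. The agent $c_1$ wants at most $a,x,e$, so the blocking triple is $(e,b,c_1)$. Hence $e\to b$ and $b$ accepts $c_1$.

Note that $f(c_1)\in\{a,e\}$. If $\gamma'$ accepts $c_2$, then $c,c_1,c_2$ are all content in
\[
(x,\gamma,c),\ (f(c_1),b,c_1),\ (g,\gamma',c_2),\ (h,d,*).
\]
So $\gamma'$ rejects $c_2$. It follows that $\gamma'=q$, $\gamma=p$ and $s(p)=c$. If $c_1\to a$, then $(x,p,c),(a,b,c_1),(e,d,c_2),(g,q,*)$ is stable, $c_2$ being safe as before. So $K$ is $c\to x\to p\to c_1\to e\to b\to c$, which gives (ii).

\step{Step 5: $g$ cannot accept $b$.}
Suppose that it does. The matching
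\[
(x,\gamma,c),\ (e,\gamma',c_1),\ (g,b,c_2),\ (h,d,*)
\]
is blocked by some $(a,\beta,c_1)$, so $c_1\to a$. We make two observations.
\begin{itemize}
\item The agent $a$ rejects every $\delta\in\{\gamma',d\}$ that accepts $c_1$; in particular, it rejects $\gamma'$. Otherwise $(x,\gamma,c),(a,\delta,c_1),(g,b,c_2)$ make $c,c_1,c_2$ content, and $e$ takes the other of $\gamma',d$ with $*$.
\item The agent $b$ prefers $c_2$ to $c_1$. Otherwise its list begins with $c,c_1$, and Corollary~\ref{cor:two} applies to $(x,\gamma,c),(a,b,c_1)$, with $x$ as the exceptional member.
\end{itemize}
Hence $\beta=\gamma$, so $a$ accepts $\gamma$. Take $(a,\gamma,c),(e,\gamma',c_1),(g,b,c_2)$, give $x$ the better of $d,r$, and give $d$ the partner $*$. By the two observations, $c_1$ is safe. By~\eqref{eq:x}, the blocking triple is $(x,b,c)$, so $x$ accepts $b$. Now consider
\[
(x,b,c),\ (a,\gamma,c_1),\ (h,d,c_2),\ (e,\gamma',*).
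\]
It is blocked through $\gamma'$ and $c_2$. Since $a$ rejects $\gamma'$ and $h>_{c_2}x$, the blocking triple is $(g,\gamma',c_2)$. But then $(x,b,c),(a,\gamma,c_1),(g,\gamma',c_2),(e,d,*)$ makes $c,c_1,c_2$ content and is stable.
\end{proof}

\begin{lemma}\label{lem:notight}
No agent of $I$ is tight.
\end{lemma}
\begin{proof}
Let $z_0\to z_1\to z_2\to z_3$ with $z_0$ tight. There is no 3-cycle, so $T(z_0)$ avoids $z_1,z_2,z_3$. We claim that
\begin{enumerate}[(a)]
\item $s(z_3)\ne z_1$, and
\item if $s(z_2)\to z_1$, then $s(z_2)=z_0$.
\end{enumerate}
Otherwise $T(z_3)$, respectively $T(z_2)$, is defined, is disjoint from $T(z_0)$, and makes $z_1$ content. Then Corollary~\ref{cor:two} applies.

Suppose that $z_1$ is tight too. Lemma~\ref{lem:propagate} at $z_1$, together with (a), gives $s(z_2)\to z_1$. So $z_2$ is tight, and the same argument one step later gives $s(z_3)\to z_2$. Now (b), applied from $z_1$, gives $s(z_3)=z_1$, contradicting (a).

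Thus the favorite of a tight agent is never tight, and alternative (ii) of Lemma~\ref{lem:propagate} always holds. For a tight agent $c$, it says that $c\in K$ and that $p$ is tight with $s(p)=c$. For $p$, it then says that $c\notin K$.
\end{proof}

\section{Cycles of Length Nine}\label{sect:nine}

Let $K$ consist of the paths $a_i\to b_i\to c_i\to a_{i+1}$, with indices modulo three. The map $z\mapsto z^+:=f^4(z)$ runs through $K$ in the cyclic order
\begin{equation}\label{eq:order}
b_1,\ c_2,\ a_1,\ b_2,\ c_3,\ a_2,\ b_3,\ c_1,\ a_3.
\end{equation}
By Lemma~\ref{lem:notight}, each $z\in K$ is either \emph{inner}, meaning $s(z)=z^+$, or \emph{outer}, meaning $s(z)\notin K$.

Apply Lemma~\ref{lem:frame} to the triples $(a_i,b_i,c_i)$. Let $x,y$ be the uncovered agents of $A$, and let $q\to c_i$. Match $q$ and $c_i$ with the one of $x,y$ that $c_i$ prefers. This makes $c_i$ safe and displaces the pair $a_i,b_i$. If $b_i$ is outer, giving it $*$ yields a stable matching, so $b_i$ is inner. If $c_{i+1}$ is inner too, form $(a_i,b_i,c_{i+1})$. This makes $c_{i+1}$ safe and displaces the next pair, and we repeat. Should the third pair be displaced, all of $c_1,c_2,c_3$ would be safe, and that pair could take $*$. Consequently, for some $j$,
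\begin{equation}\label{eq:chain}
\begin{gathered}
\text{$b_j$ is inner and $b_j^+$ is outer, and}\\
\text{either $q\to c_j$, or $q\to c_{j-1}$ and both $b_{j-1}$ and $c_j$ are inner.}
\end{gathered}
\end{equation}

By rotation, each group contains an inner agent $z$ with $z^+$ outer, satisfying the analogue of~\eqref{eq:chain}. Consider the three gaps between these agents in~\eqref{eq:order}. They are at least two and sum to nine. As the agents lie in different groups, the gaps are all $1$ or all $2$ modulo three. So they are $2,2,5$. After renaming, the three agents are $b_1,a_1,c_3$, and thus $c_2,b_2,a_2$ are outer.

By the analogue of~\eqref{eq:chain} for $a_1$, one of $x,y$ has favorite $b_1$, or else one of them has favorite $b_3$ and $s(a_3)=b_1$. In either case, that agent and $a_3$ can take $b_1$ and $b_3$ in a new frame, while $a_1$ takes its second choice $b_2$. This frame leaves $a_2$ uncovered, so $a_2$ prefers $q$ to $r$ by Lemma~\ref{lem:frame}. As $a_2$ is outer, $s(a_2)=q$. As $a_2$ is not tight, $f(q)\ne c_1$. By~\eqref{eq:chain}, we get $q\to c_3$, and $b_3,c_1$ are inner.

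Match $q$ and $c_3$ with the one of $x,y$ that $c_3$ prefers, and add the triples $(a_3,b_3,c_1),(a_2,b_2,c_2),(a_1,b_1,*)$. This is blocked through $b_1$ and $c_2$. So one of $x,y$ accepts $b_1$ and is preferred by $c_2$ to $a_2$. Among those of $x,y$ that accept $b_1$ or $b_2$, let $w$ be the best for $c_2$. Write $\{b_1,b_2\}=\{\beta,\beta'\}$ with $\beta>_w\beta'$, and take
\[
(a_2,q,c_3),\ (a_3,b_3,c_1),\ (w,\beta,c_2),\ (a_1,\beta',*).
\]
The agent $c_3$ wants only $a_1$. Either $a_1$ is content, or it wants only $b_1$, which then wants only $c_1$. The agent $c_1$ wants only $a_2$, which wants only $b_2$, which wants at most $c_2$. So $c_3$ and $c_1$ are safe. Finally, $c_2$ could block only with $\beta'$, and it prefers $w$ to every agent that wants $\beta'$. The matching is stable, a contradiction.

\section{Cycles of Length Six}\label{sect:six}

\subsection{Some Agent Is Far from the Cycle}

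Suppose that some agent needs exactly three arrows to reach $K$. We may assume that its path enters $K$ by $c_3\to a_1$, with $a_1\in A$. Let $c_2\to a_1\to b_1\to c_1$ be a part of $K$. The sets $S_i=\{a\in A: f^2(a)=c_i\}$ are nonempty. They partition $A$, since there are no four disjoint paths. For any $a_2\in S_2$ and $a_3\in S_3$, put $b_i=f(a_i)$ and apply Lemma~\ref{lem:frame} to the triples $(a_i,b_i,c_i)$. Let $x,y$ be the uncovered agents of $A$.

Since $b_1$ is not tight, $s(b_1)\in\{u,v\}$. Hence $f(q)\ne c_1$, as otherwise $c_1$ takes $q$ and the better of $x,y$, and $(a_1,b_1,*)$ completes a stable matching. So $b_2,b_3,q$ all have their favorites in $\{c_2,c_3\}$. Since $a_1$ is not tight, $s(a_1)=r$. Both $x$ and $y$ prefer $q$ to $b_1$, for otherwise one of them could replace $a_1$ in the frame, contradicting Lemma~\ref{lem:frame}. Thus $S_1=\{a_1\}$.

Since $c_2,c_3$ are not tight, we get $s(c_2)\in S_3$ and $s(c_3)\in S_2$. So we may choose
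\[
a_3=s(c_2),\qquad a_2=s(c_3).
\]
The rest of the argument is symmetric in the indices 2 and 3. Assume that $q\to c_2$ and $x>_{c_2}y$. For $\{k,l\}=\{2,3\}$, define
\begin{align*}
N_k&:\quad (x,q,c_2),\ (a_l,b_l,c_3),\ (a_1,b_1,c_1),\ (a_k,b_k,*),\\
N'_k&:\quad (x,q,c_2),\ (a_l,b_l,c_3),\ (a_k,b_k,c_1),\ (a_1,b_1,*).
\end{align*}
Let $N=N_3$ if $b_2$ accepts $c_3$, and $N=N_2$ otherwise. In $N$, the agent $c_2$ wants only content agents. The agent $c_3$ either wants only $a_1$ or is wanted by no listed agent. So $c_2,c_3$ are safe, and some $b_k$ wants $c_1$. For every such $k$, the agents $c_2,c_3$ are safe in $N'_k$ for the same reasons.

If $y$ rejects $b_1$, take the least such $k$. In $N'_k$, the only listed agent that wants $c_1$ is $b_1$, and nobody wants $b_1$. So $N'_k$ is stable.

If $y$ accepts $b_1$, modify $N$ by exchanging $y$ and $a_1$ in case $y>_{c_1}a_1$. Since $s(a_1)=r$, the agents $a_1,c_2,c_3$ remain safe. So the blocking triple is some $(x,b_k,c_1)$, where $x>_{c_1}y$ and $b_k>_xq$. If $a_k>_{c_1}x$, then $c_1$ is safe in $N'_k$, which is stable. Otherwise exchange $x$ and $a_k$ in $N'_k$, and then let $c_2$ take the better of $a_k,y$ with $q$. Here $a_k$ accepts $q$, by Lemma~\ref{lem:frame} for the frame in which $x$ replaces $a_k$. Now $c_1$ wants at most the content agents $a_1,a_l$, and $c_3$ is safe as before. If $k=3$, then $c_2$ wants only $a_1$. If $k=2$, it wants at most $a_1,a_3,x$, and $x$ wants at most the content agent $b_3$. Again the matching is stable.

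\subsection{All Agents Are Close to the Cycle}

It remains to treat the case in which $f^2(z)\in K$ for every $z$. Write $K$ as $k_0\to\dots\to k_5\to k_0$, with indices modulo six, and let $V_i=\{z:f^2(z)=k_{i+2}\}$. The groups are the sets $V_i\cup V_{i+3}$, and $f$ maps $V_i$ into $V_{i+1}$. By Lemma~\ref{lem:notight}, the agent $l_i:=s(k_{i-1})$ lies in $V_i\setminus K$. So each group consists of $k_i,l_i,k_{i+3},l_{i+3}$ and one extra agent.

\begin{lemma}\label{lem:second}
We have $l_i\to k_{i+1}$ for all $i$.
\end{lemma}
\begin{proof}
Suppose that $f(l_1)\notin K$. Then $l_1$ is nobody's favorite.

Assume first that $w\to k_1$ for some $w\notin K$. Apply Lemma~\ref{lem:frame} to the frame $(w,k_1,k_2),(k_0,l_1,f(l_1)),(k_3,k_4,k_5)$. If $q\in V_4$, then $q\to k_5$. Let $k_5$ take $q$ and the uncovered agent that it prefers, and form $(k_3,k_4,l_5)$. Then $k_5$ is safe and $k_4$ wants only $k_5$, so this is stable. If $q\notin V_4$, then $r=l_4$ and $V_4=\{k_4,r\}$, so the uncovered agent $l_3$ has favorite $k_4$. Replacing $k_3$ by $l_3$ in the frame contradicts Lemma~\ref{lem:frame}, since $s(k_3)=r$.

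So $f(l_0)$ is neither $k_1$ nor $l_1$. Thus $|V_1|=3$ and $f(l_0)\notin K$. Repeating the argument around $K$ gives $|V_i|=3$ for all $i$, which is impossible.
\end{proof}

Assume that $A=V_0\cup V_3$ and $|V_0|=3$. Rename $k_0,\dots,k_5$ as $a_1,b_1,c_1,a_2,b_2,c_2$, denote the corresponding $l_i$ by primes, and call the extra agents $m\in A$, $r\in B$, $v\in C$. As before, an agent of $A$ accepts those that it prefers to $r$. The \emph{outside choice} of an agent is its best choice not in $K$.

We cannot give every agent of $A$ its outside choice or better, because giving $c_i$ to $b_i$ would then yield a stable matching. The pairs $a_i'b_i$, $a_ib_i'$, $mr$ therefore show that the outside choice of $m$ is some $b_j'$. Changing three pairs to $a_jb_j$, $mb_j'$, $a_j'r$ shows that the outside choice of $a_j'$ is not $r$. The same argument for the group $B$ gives:
\begin{equation}\label{eq:v}
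\text{$b_1'$ and $b_2'$ do not both have outside choice $v$.}
\end{equation}
Write $\{a_1',m\}=\{x,y\}$ with $x>_{c_1}y$, and put $z=a_2'$. Then $f(x)\in\{b_1,b_1'\}$, and
\begin{gather*}
s(a_i)=b_i',\qquad s(b_i)=c_i',\qquad s(c_1)=z,\qquad s(c_2)=a_1',\\
a_1'\to b_1,\qquad z\to b_2,\qquad b_i'\to c_i,\qquad c_1'\to a_2,\qquad c_2'\to a_1.
\end{gather*}

For distinct $w_1,w_2\in\{x,y,z\}$ and $\beta_i\in\{b_i,b_i'\}$ accepted by $w_i$, define a matching $M(w_1,\beta_1;w_2,\beta_2)$ as follows. Form the triples $(w_i,\beta_i,c_i)$. Pair $a_i$ with the other agent $\bar\beta_i$ of $\{b_i,b_i'\}$, and give $\bar\beta_i$ its outside choice. If the two outside choices coincide, they equal $c_1'$ or $c_2'$ by~\eqref{eq:v}. That agent then joins the pair containing its favorite, and the other $\bar\beta_i$ takes its next choice outside $K$. Nobody wants $r$, and the $\beta_i$ are content. Hence $a_1,a_2,c_1',c_2',v$ are safe, and every blocking triple has the form $(w,\bar\beta_i,c_j)$ with $w\in\{x,y,z\}$.

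\step{Step 1: $y>_{c_2}z$, and $y$ accepts $b_2'$.}
In $M(x,f(x);z,b_2)$, both $x$ and $z$ are content and $c_1$ does not want $y$. So $c_2$ wants $y$. Suppose that $y$ rejects $b_2'$, so that nobody wants $b_2'$. Keep $(x,f(x),c_1)$ and all pairs from $A\times B$. If $\bar\beta_1$ prefers $c_2$ to its outside choice, give it $c_2$, which becomes content, and give $c_2'$ to $b_2$. Otherwise give $\bar\beta_1$ its outside choice and give $c_2$ to $b_2$. In both cases $b_2$ is safe, and $\bar\beta_1$ wants only $c_1$. The only agent that could block with them is $y$, which $c_1$ does not want. This is a contradiction.

\step{Step 2: $z$ accepts some $\beta\in\{b_1,b_1'\}$.}
The matching $M(x,f(x);y,b_2')$ can be blocked only through $z$ and $c_1$. If the claim fails, the blocking triple is $(z,b_2,c_1)$. Then $b_2$ has lost $c_2'$ to $\bar\beta_1=b_1'$, so $f(x)=b_1$. Also, $b_2$ prefers $c_1$ to $c_1'$ and $v$. Take
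\[
(x,b_1,c_1'),\ (a_1,b_1',c_2'),\ (a_2,b_2,c_1),\ (y,b_2',c_2),\ (z,r,v).
\]
Here $c_1,c_2'$ are content, so $b_1$, $a_1$ and $c_2$ are safe in turn. Only the unwanted agent $r$ can want $c_1'$ or $v$. So this matching is stable.

\step{Step 3: $x=a_1'$, $x$ rejects $b_2$ and $b_2'$, $\beta=b_1$, and $s(b_1')=c_2$.}
In $M(z,\beta;y,b_2')$ the agent $c_1$ is safe, so some $(x,\bar\beta_i,c_2)$ blocks. Thus $x>_{c_2}y$, which forces $x=a_1'$. If $x$ accepted some $\beta_2\in\{b_2,b_2'\}$, both $c_1$ and $c_2$ would be safe in $M(z,\beta;x,\beta_2)$. So $x$ rejects both, and $i=1$. The agent $\bar\beta_1$ has its outside choice, since it wins any conflict with $b_2$ over $c_2'$. As it wants $c_2$, it must be $b_1'$, and $s(b_1')=c_2$.

\step{Step 4: a stable matching.}
Take $(z,b_1,c_1),(a_1,b_1',c_2)$ and the pairs $yb_2'$, $a_2b_2$, $xr$. Let first $b_2'$ and then $b_2$ pick the best remaining agent of $C$. The agents $c_1,c_2,r$ are safe, so the only possible blocking triple is $(z,b_2,c_2')$, where $c_2'$ has partner $y$. Hence $z>_{c_2'}y$. Now take
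\[
(x,b_1,c_1),\ (a_1,b_1',c_2),\ (z,b_2,c_2')
\]
and the pairs $a_2b_2'$, $yr$, and let $b_2'$ pick the better of $c_1',v$. The agents $x,z,b_1,c_2$ are content, so $a_1,b_2,a_2$ are safe. A blocking triple must therefore contain $y$. It cannot contain $r$, so it contains one of $c_1,c_2,c_2'$. None of these wants $y$. This final contradiction proves Theorem~\ref{thm:main}.\qed

\section{Discussion}

The proof is constructive. It tests a short sequence of explicit matchings, and each blocking triple determines what to try next. The size $n=5$ is used in two ways. It leaves a single cycle of first choices, of length six or nine, and it leaves only three agents of $C$ to check once a frame is fixed.

The argument stops at the first stable matching it finds, so the existence of a second one still rests on the computation in~\cite{PP}. Given the examples in~\cite{Atashbar}, the only size for which existence is undecided is $n=6$.

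\end{document}
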